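# When Exploration Stabilizes a Saddle: The Exact Noise Threshold for Deep Stochastic Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a deep stochastic contextual bandit, the reward model can be trained by stochastic gradient descent on inverse-propensity-weighted gradients, with isotropic noise injected to escape saddle points. These gradients are unbiased under every action policy, so the policy appears to have no say in whether saddles are avoided. We show that it does, and determine how much noise removes its influence. Let the learning rate, the exploration floor and the noise level have orders $t^{-a}$, $t^{-b}$ and $t^{c}$, with $0\le b<a\le1$ and $0\le c<a/2$. We prove that strict saddles are almost surely avoided, on every instance and under every policy, if and only if $c\ge\max\{a+b/2-1,\ b-a/2\}$. Below this threshold, Boltzmann or $\epsilon$-greedy exploration can converge to a saddle and incur linear regret, even when every local minimizer is global. When $c<a+b/2-1$, the propensities alone can stabilize any nondegenerate saddle whose unstable eigenvectors are excited by the sample gradients.

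## Introduction

In a *stochastic contextual bandit* (SCB), an agent sees an independent context $d_t\sim\mathcal D$ in round $t$, picks one of $K\ge2$ actions $k_t$, and receives a reward $r_{d_t,k_t}\in[0,1]$. Its regret is the reward lost relative to the best action for each context. In deep SCB, the agent acts on a non-convex model of the rewards.

**Definition 1 (Reward Model and Objective).** The model predicts $f_k(d;x)\in[0,1]$ for action $k$ in context $d$, and is $C^1$ in the parameter $x\in\mathbb R^n$. The sample loss and the full-feedback objective are
$$l_{d,k}(x;r)=(f_k(d;x)-r)^2,\qquad F(x)=\mathbb E\sum_{k=1}^K l_{d,k}(x;r_{d,k}).$$
An instance is *realizable* if some $x^*$ predicts every mean reward exactly.

The SSGD-SCB algorithm of Zhu et al. (2021) minimizes $F$ by stochastic gradient descent (SGD). It uses *inverse propensity scoring* (IPS): the observed gradient is divided by the probability of the chosen action. It also adds isotropic noise whose magnitude grows over time, out of concern that a fixed level would become too weak to escape saddles.

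Does the noise have to grow, and if so, how fast? Classical results suggest that any fixed level suffices for an unbiased gradient. A bandit differs from the classical setting, however, because the policy sees the current parameter and thereby controls the *variance* of the next step. As exploration decays, the range of this control becomes unbounded. We show that it can then hold the iterates at a saddle forever.

**Contributions.** For learning rate $t^{-a}$, exploration floor $t^{-b}$ and noise level $t^c$, define
$$c^*=\max\{a+b/2-1,\ \ b-a/2\}.\tag{1}$$

- If $c\ge c^*$, strict saddles are almost surely avoided under every policy (Theorem 1).
- If $c<c^*$, avoidance fails for a standard policy. Boltzmann exploration accounts for the first term of Eq. (1), and $\epsilon$-greedy exploration for the second (Theorem 2).
- If $c<a+b/2-1$, a suitable policy stabilizes any given nondegenerate saddle whose unstable eigenvectors are excited by the sample gradients. For $a<1$ and $c>b-a/2$, this condition is also necessary (Theorem 3).
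- Under the assumptions and stage schedule of Zhu et al., constant noise gives almost sure convergence to a local minimizer under every policy (Theorem 4).

**Related Work.** Avoidance of unstable equilibria was established by Pemantle (1990) and Brandière and Duflo (1996), and extended by Raimond and Tarrès (2023). These results bound the noise above and below on a common scale. Applied to IPS gradients uniformly over policies, they need at least $c\ge b/2$, and also $\sum_t t^{2(c-a)}<\infty$. Zhu et al. (2021), building on Ge et al. (2015), take $c=b<a/2$. Our threshold is strictly below $b/2$ whenever $a<1$. Qiu et al. (2026) remove the lower bound on the noise for smooth update maps with exogenous randomness and equicontinuous Jacobians, which excludes the policies considered here. IPS-weighted SGD with convex losses is studied by Chen, Lu, and Song (2021).

Known examples of SGD converging to unstable points use a constant learning rate with noise that vanishes at the point (Ziyin et al. 2022), or a nonsmooth objective (Li and Hu 2026). Our examples are smooth, have vanishing steps, and receive isotropic noise in every round. The excitation condition in Theorem 3 is a version of the correlated negative curvature condition, which Daneshmand et al. (2018) introduced to prove *escape* from saddles.

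Several proof ideas have earlier sources. Invariant-manifold coordinates come from the avoidance literature above. Lyapunov functions of degree less than one are classical in stabilization by noise (Khasminskii 2012). Gurel-Gurevich, Peres, and Zeitouni (2014) localize martingales by controlling their variance, and Peres, Popov, and Sousi (2013) obtain recurrent walks by favoring moves along the largest coordinate. The drift created by noise tangent to a curved surface underlies the work of Soner and Touzi (2003).

**Organization.** We first formulate the recursion. We then describe the noise rule and the policies, state the theoretical results, and conclude. All proofs are in Appendices A–E.

## The Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\Delta Y_t=Y_{t+1}-Y_t$. The history before $d_t$ is drawn is $\mathcal F_t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The constant $C$ may depend on the instance and the schedule, and may change between lines. A *strict saddle* is a critical point of $F$ whose Hessian has a negative eigenvalue. It is *nondegenerate* if the Hessian is nonsingular.

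The agent draws $k_t\sim\pi_t(\cdot\mid d_t)$ and updates
$$x_{t+1}=x_t-\eta_tG_t,\qquad G_t=\tilde g_t+\nu_tw_t,\qquad \tilde g_t=\frac{\nabla l_{d_t,k_t}(x_t;r_{d_t,k_t})}{\pi_t(k_t\mid d_t)}.\tag{2}$$
Here $w_t$ is uniform on the unit sphere and independent of $\mathcal F_t$ and of the current sample.

**Definition 2 (Schedule and Admissible Policy).** A schedule consists of deterministic sequences $\eta_t=\Theta(t^{-a})$, $p_t=\Theta(t^{-b})$ and $\nu_t=\Theta(t^c)$, with $p_t\le1/K$ and
$$0\le b<a\le1,\qquad 0\le c<a/2.$$
A policy is *admissible* if $\pi_t$ is $\mathcal F_t$-measurable and $\pi_t(k\mid d)\ge p_t$ for all $d$ and $k$.

The conditions $b<a$ and $c<a/2$ make the noise per unit of accumulated learning rate vanish. Three scales govern the analysis:
$$\ell_t=t^{c-a/2},\qquad h_t=t^{\max\{b,2c\}-a},\qquad L_t=\sqrt{h_t}.$$
The injected noise alone causes fluctuations of size $\ell_t$. The policy can raise them to size $L_t$.

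**Assumption 1.** Almost surely, $\|\nabla l_{d,k}(x;r_{d,k})\|\le M$ for all $k$ and $x$.

This assumption is in force throughout.

**Lemma 1 (Moments of a Step).** For every admissible policy,
$$\mathbb E_t\tilde g_t=\nabla F(x_t),\qquad \eta_t\|G_t\|\le Ch_t,\qquad \eta_t^2\,\mathbb E[\|G_t\|^2\mid\mathcal F_t,w_t]\le C\eta_th_t.$$

**Definition 3 (Trap).** A policy depending only on $(t,x_t,d_t)$ *traps* at a strict saddle $z$ if, when Eq. (2) is started in round $t_0$ within distance $\ell_{t_0}$ of $z$, the probability that $x_t\to z$ tends to one as $t_0\to\infty$, uniformly in the starting point.

**Lemma 2 (Traps Are Reachable).** Suppose that a policy traps at $z$ and that $\nu_t\ge4KM$ for all large $t$. Then $\Pr(x_t\to z)>0$ from every initial point $x_1$.

## The Proposed Method

**Noise Injection.** We keep the update in Eq. (2) and choose $c=\max\{0,c^*\}$. The two terms of $c^*$ correspond to two conditions on the scales:
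$$c\ge a+\tfrac b2-1\iff\sum_t\eta_t\frac{\ell_t}{L_t}=\infty,\qquad\quad c\ge b-\tfrac a2\iff h_t=O(\ell_t).\tag{3}$$

The intuition is as follows. Suppose that the variance is low within distance $\ell_t$ of a saddle and high farther out. The repulsion overcomes the high variance only at distance $L_t$, and an excursion gets that far with probability about $\ell_t/L_t$. The first condition says that some excursion eventually succeeds. Separately, noise tangent to a curved stable manifold creates a drift of size $h_t$ across it. The second condition says that the injected noise is not overwhelmed by this drift.

**Action Selection.** Any admissible policy may be used with this noise rule. Three policies show that the rule cannot be improved.

The *$\epsilon$-greedy policy* gives probability $p_t$ to each action other than a maximizer of $f_k(d;x_t)$. The *Boltzmann policy* with temperature $\ell_t$ is
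$$\pi_t(k\mid d)=p_t+(1-Kp_t)\frac{\exp(f_k(d;x_t)/\ell_t)}{\sum_j\exp(f_j(d;x_t)/\ell_t)}.$$

The *steering policy*, constructed in Appendix D, targets a given saddle. It is uniform, except that it sometimes lowers the probability of one action on one set of contexts to order $\eta_t/\|u_t\|^2$. Here $u_t$ is the displacement from the stable manifold.

## Theoretical Analysis

The first three theorems use a smoothness assumption. The last one uses instead the landscape assumption of Zhu et al. (2021).

**Assumption 2.** $F$ is $C^3$, and the sample gradients are Lipschitz in $x$ with a common constant.

**Assumption 3 (Ge et al. 2015).** $F$ is bounded and has Lipschitz gradient and Hessian. There are $\alpha,\gamma,\epsilon_0,\delta>0$ such that every $x$ satisfies at least one of the following:

1. $\|\nabla F(x)\|\ge\epsilon_0$.
2. $\lambda_{\min}(\nabla^2F(x))\le-\gamma$.
3. $x$ is within $\delta$ of a local minimizer, on whose $2\delta$-neighborhood $F$ is $\alpha$-strongly convex.

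**The Exact Threshold.** The avoidance result allows degenerate and non-isolated saddles.

**Theorem 1.** *Under Assumption 2, let $c\ge c^*$. For every admissible policy and every initial point, the probability that $x_t$ converges to a strict saddle is zero.*

**Theorem 2.** *Fix any schedule. In each of the following cases there is a realizable two-action instance, satisfying Assumptions 1–3 and having only global local minimizers, on which the stated policy traps at a strict saddle:*

1. *$c<a+b/2-1$, with $n=1$ and the Boltzmann policy;*
2. *$c<b-a/2$, with $n=3$ and the $\epsilon$-greedy policy.*

*From every initial point, with positive probability, the iterates converge to this saddle and the regret grows linearly.*

**Remark 1.** Constant noise protects all policies exactly when $b\le\min\{a/2,\,2(1-a)\}$. The fastest exploration decay it permits is $t^{-2/5}$, attained only at $a=4/5$. For the common floor $t^{-1/3}$, it suffices exactly when $2/3\le a\le5/6$. The case $a=1$, $b=1/3$ fails even though it satisfies the Robbins–Monro condition $\sum_t\eta_t^2\,\mathbb E\|G_t\|^2<\infty$.

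**Which Saddles Can Be Stabilized.** The instances in Theorem 2 are constructed for the purpose. The next result concerns an arbitrary given instance.

**Definition 4 (Excited Saddle).** A strict saddle $z$ is *excited* if every eigenvector $v$ of $\nabla^2F(z)$ with a negative eigenvalue satisfies
$$\mathbb E\sum_k\langle v,\nabla l_{d,k}(z;r_{d,k})\rangle^2>0.$$

**Theorem 3.** *Under Assumption 2, let $z$ be a nondegenerate strict saddle, and let $c<a+b/2-1$.*

1. *If $z$ is excited, some admissible policy traps at $z$.*
2. *If $z$ is not excited, $a<1$ and $c>b-a/2$, then $\Pr(x_t\to z)=0$ for every admissible policy.*

**Remark 2.** The sample gradients need not span the unstable subspace. Suppose that the negative eigenvalues are simple, that a context $d$ has positive probability, and that $r_{d,k}$ has positive variance. If $\nabla f_k(d;z)$ has a nonzero component along each unstable eigenvector, lowering the propensity of the single pair $(d,k)$ suffices, whatever the number of unstable directions.

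**Convergence of SSGD-SCB.** For slower learning-rate decay, we can also prove that the iterates converge.

**Theorem 4.** *Under Assumption 3, let $c>b-a/2$ and $c\ge3a/2-1$. For every admissible policy, $x_t$ converges almost surely to a local minimizer of $F$.*

**Remark 3.** Stage $s$ of SSGD-SCB has $\Theta(s^{2\upsilon})$ rounds, learning rate $\Theta(s^{-\upsilon})$, floor $\Theta(s^{-\kappa/2})$ and noise $\Theta(s^{\kappa/2})$. Thus $a=\upsilon/(2\upsilon+1)<1/2$ and $b=\kappa/(4\upsilon+2)$. In the range $\kappa<\upsilon$ treated by Zhu et al., Theorem 4 applies with constant noise. In the range $\upsilon\le\kappa<2\upsilon$, the least polynomial noise level that guarantees avoidance is $\Theta(s^{(\kappa-\upsilon)/2})$.

## Conclusions and Future Work

IPS removes the policy's influence on the mean of a gradient step, but its influence on the variance can stabilize a saddle. We determined the exact noise exponent that prevents this, for polynomial schedules with non-decaying noise. Decaying noise and logarithmic corrections at the threshold remain open. So does a saddle-by-saddle characterization outside the range of Theorem 3. Our results are asymptotic and do not estimate how often traps occur in trained networks.

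## Appendix A. Proofs of Lemmas 1 and 2, and Common Tools

All estimates below are for large $t$, and we use $1/t=O(\eta_t)$ freely. The saddle under study is translated to the origin, with Hessian $H$. Let $E$ be the span of the eigenvectors with negative eigenvalues, $P$ the orthogonal projection onto $E$, $Q=I-P$, and $A=-H|_E$.

*Proof of Lemma 1.* Summing over actions gives $\mathbb E_t\tilde g_t=\nabla F(x_t)$ and $\mathbb E_t\|\tilde g_t\|^2\le KM^2/p_t$. Also $\|\tilde g_t\|\le M/p_t$. The claims follow because $\eta_t/p_t$, $\eta_t\nu_t$ and $\eta_t\nu_t^2$ are all $O(h_t)$. ∎

*Proof of Lemma 2.* Suppose that $\|x_t\|\ge\eta_t\nu_t$. With conditional probability bounded below, $\pi_t(k_t\mid d_t)\ge1/K$ and $w_t$ is within $1/4$ of $x_t/\|x_t\|$. Then $G_t$ is within $\nu_t/2$ of $\nu_tx_t/\|x_t\|$, so $\|x_{t+1}\|\le\|x_t\|-\eta_t\nu_t/2$.

Since $\sum\eta_t\nu_t=\infty$, for every large $t_0$ there is, with positive probability, a round $t\ge t_0$ with $\|x_t\|\le\eta_t\nu_t\le\ell_t$. Apply Definition 3 at the first such round. ∎

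**Lemma 3 (Coordinates).** *Under Assumption 2, there are a $C^2$ map $U$ with values in $E$ and a continuous matrix function $A(x)$, both defined near $0$, such that $U(0)=0$, $DU(0)=P$, $A(0)=A$, and*
$$-DU(x)\nabla F(x)=A(x)U(x),\qquad DU\,DU^\top\succeq I_E,\qquad\|x\|\le C(\|U(x)\|+\|Qx\|).$$

*Proof.* We use the center-stable manifold theorem for the $C^2$ field $-\nabla F$ (Vanderbauwhede 1989). It gives a local $C^2$ map $\psi:E^\perp\to E$, with $\psi(0)=0$ and $D\psi(0)=0$, whose graph is everywhere tangent to the field.

Put $U(x)=Px-\psi(Qx)$. The $C^1$ map $\mathsf b=-DU\nabla F$ vanishes on the graph, which contains $x-U(x)$. Hence we may take $A(x)=\int_0^1D\mathsf b(x-sU(x))|_E\,ds$. The remaining claims follow from the formula for $U$. ∎

With $u_t=U(x_t)$, Taylor's theorem gives
$$\Delta u_t=-\eta_tDU(x_t)G_t+e_t,\qquad\|e_t\|\le C\eta_t^2\|G_t\|^2.\tag{4}$$

**Lemma 4 (Confinement).** *Let $\mu,\iota>0$, let $\sigma\ge t_0$ be a stopping time, and let $Y_t$ be adapted with $Y_{t_0}\le1/2$. Suppose that whenever $t<\sigma$ and $Y_t<1$,*
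$$|\Delta Y_t|\le t^{-\iota},\qquad\mathbb E_t(\Delta Y_t)^2\le\eta_tt^{-\iota},\qquad\mathbb E_t\Delta Y_t\le-\mu\eta_t\ \text{ if }Y_t>1/2.$$
*Then the probability that $Y$ reaches $1$ by time $\sigma$ tends to zero as $t_0\to\infty$, uniformly over such processes.*

*Proof.* Fix $s\ge t_0$ and put $m=\min\{1,\mu\}s^\iota$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the process $e^{mY_t}$ is a supermartingale from time $s$ until $\sigma$ or the exit from $(1/2,1)$. Starting from $Y_s\le3/4$, it therefore exits upward with probability at most $e^{-m/4}$.

Any path that reaches $1$ makes such a passage, beginning just after its last visit to $(-\infty,1/2]$. Sum over $s\ge t_0$. ∎

**Lemma 5 (Stable Directions).** *Given $\alpha_0>0$, there is $\theta>0$ with $L_t=o(t^{-\theta})$ such that the following holds. Let $Q$ be any orthogonal projection, $\sigma$ a stopping time, and $D_t=Rt^{-\theta}$ with $R\ge1$. Suppose that $\|Qx_{t_0}\|^2\le D_{t_0}^2/2$, and that*
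$$\langle Qx_t,\nabla F(x_t)\rangle\ge\alpha_0D_t^2\quad\text{whenever }t<\sigma\text{ and }D_t^2/2<\|Qx_t\|^2<D_t^2.$$
*Then $\|Qx_t\|<D_t$ up to and including time $\sigma$, with probability tending to one uniformly as $t_0\to\infty$.*

*Proof.* Choose $\theta<1/2$ so small that $2\theta/t\le\alpha_0\eta_t$ and $h_tt^{2\theta}$ is a negative power of $t$. For $Y_t=\|Qx_t\|^2/D_t^2$,
$$Y_{t+1}=(1+1/t)^{2\theta}\Big(Y_t-\frac{2\eta_t\langle Qx_t,G_t\rangle}{D_t^2}+\frac{\eta_t^2\|QG_t\|^2}{D_t^2}\Big).$$
If $Y_t<1$, Lemma 1 gives $|\Delta Y_t|\le C(h_tt^\theta+1/t)$ and $\mathbb E_t(\Delta Y_t)^2\le C\eta_t(h_tt^{2\theta}+1/t)$. If also $Y_t>1/2$ and $t<\sigma$, then $\mathbb E_t\Delta Y_t\le-\alpha_0\eta_t+o(\eta_t)$. Apply Lemma 4. ∎

**Lemma 6 (Trap Criterion).** *Let the saddle be nondegenerate, and let $u$ be a map with $\|x\|\le C(\|u(x)\|+\|Qx\|)$ near $0$. Put $u_t=u(x_t)$, let $\rho_t\le L_t$, and start with $\|x_{t_0}\|\le\ell_{t_0}$. For a small $\theta>0$, define*
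$$\sigma=\inf\{t\ge t_0:\ \|u_t\|\ge\rho_t\ \text{ or }\ \|Qx_t\|\ge t^{-\theta}\}.$$
*Then $\|x_t\|\le Ct^{-\theta}$ for $t\le\sigma$. The policy traps at $0$ if $\Pr(\sigma<\infty,\ \|u_\sigma\|\ge\rho_\sigma)\to0$ uniformly as $t_0\to\infty$.*

*Proof.* The bound on $\|x_t\|$ follows by induction, since $L_t=o(t^{-\theta})$ and steps are $O(h_t)$. If $Q\ne0$, let $\lambda_+$ be the least positive eigenvalue of $H$. Before $\sigma$,
$$\langle Qx_t,\nabla F(x_t)\rangle\ge\lambda_+\|Qx_t\|^2-Ct^{-3\theta}.$$
Lemma 5 with $\alpha_0=\lambda_+/4$ shows that the second cause of stopping has vanishing probability. On $\{\sigma=\infty\}$ we have $x_t\to0$. ∎

For the last tool, let $c<a+b/2-1$. Then $c<b/2$, $h_t=t^{b-a}$, and we can fix $\beta\in(0,1)$ with $a+\beta(b/2-c)>1$. Let $N$ be a norm on $E$ that is smooth away from $0$, and put $V=N^\beta$. Choose a smooth positive $\varphi$ equal to $V$ outside the unit ball, and set $V_t(u)=\ell_t^\beta\varphi(u/\ell_t)$. Thus $V_t(u)=V(u)$ for $\|u\|\ge\ell_t$.

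**Lemma 7.** *In Lemma 6, take $u=U$ and $\rho_t=\epsilon L_t$ with $\epsilon\in(0,1]$. The policy traps at $0$ if, for all large $t<\sigma$,*
$$\mathbb E_tV_{t+1}(u_{t+1})\le(1-1/t)V_t(u_t)+C\eta_t\ell_t^\beta\log^2t.\tag{5}$$
*Moreover, Eq. (5) holds in every round in which $\|u_t\|\le\ell_t\log^2t$ and $\|G_t\|\le C\nu_t$ almost surely given $\mathcal F_t$.*

*Proof.* Put $Z_t=V_t(u_t)/L_t^\beta\ge0$. Since $(L_t/L_{t+1})^\beta\le1+1/t$, Eq. (5) gives
$$\mathbb E_t\Delta Z_t\le C\eta_t(\ell_t/L_t)^\beta\log^2t,$$
which is summable. Also $Z_{t_0}\to0$, while $Z_\sigma\ge\epsilon^\beta/C$ if $\|u_\sigma\|\ge\rho_\sigma$. Optional stopping verifies the criterion of Lemma 6.

For the second claim, homogeneity gives, uniformly in $u$,
$$|V_{t+1}-V_t|\le C\ell_t^\beta/t,\qquad\|\nabla V_t\|\le C\ell_t^{\beta-1},\qquad\|\nabla^2V_t\|\le C\ell_t^{\beta-2}.$$
In the rounds described, Eq. (4) gives $\|\mathbb E_t\Delta u_t\|\le C\eta_t\ell_t\log^2t$ and $\mathbb E_t\|\Delta u_t\|^2\le C\eta_t\ell_t^2$. Finally, $V_t(u_t)/t\le C\eta_t\ell_t^\beta\log^2t$. Taylor's theorem yields Eq. (5). ∎

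## Appendix B. Detailed Proof of Theorem 1

We use a convex Lyapunov function, so that Jensen's inequality removes the noise that the policy controls.

**Lemma 8.** *Given $\mu_0,\lambda,C_0>0$, there are $\mu>0$ and a smooth convex function $\phi$ on $E$, increasing in $\|\zeta\|$, such that*
$$\mu_0\operatorname{tr}\nabla^2\phi(\zeta)+(\lambda\|\zeta\|-C_0)\|\nabla\phi(\zeta)\|\ge3\mu\phi(\zeta).\tag{6}$$
*It is radial, satisfies $\phi(\zeta)=\Theta(1+\|\zeta\|)$, and has bounded derivatives of orders one to three.*

*Proof.* Put $R_0=2C_0/\lambda$, $\chi=\sqrt{1+\|\zeta\|^2}$ and $\chi_0=\sqrt{1+R_0^2}$. For $m>0$, take $\phi=\log(e^{m\chi_0}+e^{m\chi})$. Only Eq. (6) needs checking. With $q=e^{m\chi-\phi}$ and $s=\|\zeta\|/\chi$,
$$\|\nabla\phi\|=mqs,\qquad\operatorname{tr}\nabla^2\phi\ge m^2q(1-q)s^2+mq\chi^{-3}.$$
If $\|\zeta\|\ge R_0$, then $q\ge1/2$, and the left side of Eq. (6) is at least $\lambda ms\|\zeta\|/4\ge\phi/C$. If $\|\zeta\|\le R_0$, then $q\le1/2$, and the left side is at least
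$$mq\Big(\frac{\mu_0ms^2}2-C_0s+\frac{\mu_0}{\chi_0^{3}}\Big)\ge mq\Big(\frac{\mu_0}{\chi_0^{3}}-\frac{C_0^2}{2\mu_0m}\Big).$$
For large $m$, this is bounded away from zero on the ball. ∎

Choose a small closed ball $B$ about the saddle on which $\langle v,A(x)v\rangle\ge\lambda\|v\|^2$ for some $\lambda>0$. Let $\sigma$ be the first time $t\ge t_0$ with $x_t\notin B$. We show that $\sigma<\infty$ almost surely.

**Step 1: growth in expectation.** Let $t<\sigma$ and $\zeta=u_t/\ell_t$. By Eq. (4), Lemma 1 and $h_t=O(\ell_t)$,
$$\mathbb E[u_{t+1}/\ell_t\mid\mathcal F_t,w_t]=\zeta+\xi+e,$$
where
$$\xi=-\frac{\eta_t\nu_t}{\ell_t}DU(x_t)w_t,\qquad\|e-\eta_tA(x_t)\zeta\|\le C_0\eta_t.$$
Here $\mathbb E_t\xi=0$, $\|\xi\|\le C\sqrt{\eta_t}$, and $\mathbb E_t\xi\xi^\top\succeq2\mu_0\eta_tI$ for some $\mu_0>0$. Take $\phi$ from Lemma 8. Its gradient at $\zeta$ is a nonnegative multiple of $\zeta$. Jensen's inequality, convexity and Taylor's theorem give
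$$\begin{aligned}\mathbb E_t\phi(u_{t+1}/\ell_t)&\ge\mathbb E_t\big[\phi(\zeta+\xi)+\langle\nabla\phi(\zeta+\xi),e\rangle\big]\\&\ge\phi(\zeta)+\eta_t\big[\mu_0\operatorname{tr}\nabla^2\phi(\zeta)+(\lambda\|\zeta\|-C_0)\|\nabla\phi(\zeta)\|\big]-C\eta_t^{3/2}\phi(\zeta)\\&\ge(1+2\mu\eta_t)\phi(\zeta).\end{aligned}$$

Set $Y_t=(\ell_t/L_t)\phi(u_t/\ell_t)$. Replacing $\ell_t$ by $\ell_{t+1}$ inside $\phi$ can only increase its value. If $a=1$, the factor $\ell_t/L_t$ is constant, because $c\ge b/2$. If $a<1$, its relative change is $O(1/t)=o(\eta_t)$. Hence
$$\mathbb E_t\Delta Y_t\ge\mu\eta_tY_t\ge C^{-1}\eta_t\ell_t/L_t.\tag{7}$$

**Step 2: reaching the large scale.** Fix a large $R$, and let $T$ be the first time $t\ge t_0$ at which $x_t\notin B$ or $\|u_t\|\ge RL_t$. Steps are $O(h_t)$, so $Y_{t\wedge T}\le C(1+R)$ on $\{T>t_0\}$. Eq. (7) then gives $\mathbb E\sum_{t_0\le t<T}\eta_t\ell_t/L_t<\infty$. By Eq. (3), $T<\infty$ almost surely.

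**Step 3: escape.** Condition on $\mathcal F_T$, and suppose that $T<\sigma$. For $T\le t<\sigma$,
$$\mathbb E_t\|u_{t+1}\|\ge(1+\lambda\eta_t)\|u_t\|-C\eta_th_t,\qquad\operatorname{Var}_t\|u_{t+1}\|\le C\eta_th_t.$$
Let $\Pi_t=\prod_{i=T}^{t-1}(1+\lambda\eta_i)$, so that $\sum_{t\ge T}\lambda\eta_t/\Pi_{t+1}\le1$. For $T\le t\le\sigma$,
$$\|u_t\|/\Pi_t\ge RL_T-Ch_T+\mathcal M_t,$$
where $\mathcal M$ is a centered martingale with variance at most $CL_T^2$. By the maximal inequality, outside an event of probability $C/R^2$ we have $\|u_t\|\ge\Pi_tRL_T/2$ for all these $t$. Since $\Pi_t\to\infty$, this forces $\sigma<\infty$.

Thus $\Pr(\sigma=\infty)\le C/R^2$ for every large $R$, so this probability is zero. The interiors of countably many such balls cover all strict saddles. Convergence to a strict saddle would require staying in one of them from some round onward. ∎

## Appendix C. Detailed Proof of Theorem 2

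In this appendix, points of $\mathbb R^n$ are written $\xi=(\xi_1,\dots,\xi_n)$. We first show that a local example extends to a full instance.

**Lemma 9.** *Let $F_0$ be smooth near $0$, with $F_0(\xi)=1+\sum_{i<n}\xi_i^2-\xi_n^2+O(\|\xi\|^3)$. For finitely many "probe" contexts, prescribe two smooth $[0,1]$-valued outputs near $0$ and two distinct deterministic rewards. There is a realizable two-action instance with finitely many contexts such that:*

1. *Assumptions 1–3 hold, and every local minimizer predicts all rewards exactly.*
2. *Near $0$, $F$ is a positive multiple of $F_0$, and the probes are as prescribed.*
3. *Near $0$, in every other context, one action is greedy by a fixed margin and the other has constant output. In one such context the greedy action is suboptimal.*

*Proof.* Add one more probe, with outputs $(0,1)$ and rewards $(1,0)$. It supplies the suboptimal greedy action.

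Let $g_i=\sin\xi_i$ for $i<n$, let $g_n=\cos\xi_n$, and put $S=\sum_ig_i^2$. All critical points of $S$ are nondegenerate, and its local minimizers are its zeros. Let $\chi$ be a $[0,1]$-valued smooth cutoff, equal to one on the ball of radius $\rho$ and supported inside the ball of radius $2\rho$, with $\|\nabla\chi\|\le C/\rho$. All modifications below are repeated $2\pi$-periodically.

Put $S_1=S+\chi(F_0-S)$. On the larger ball, $\|\nabla(S_1-S)\|\le C\rho\|\xi\|$ and $\|\nabla S\|\ge\|\xi\|$. For small $\rho$, therefore, $S_1$ has the same critical points as $S$, with the same Hessians.

Extend each probe output $f_k$ as $r_k+\chi(f_k-r_k)$. Let $W$ be the sum of all probe losses, which is supported in the larger ball. Choose a small $\omega>0$, and on this ball replace $g_n$ by
$$\Big(S_1-\sum_{i<n}g_i^2-\omega W\Big)^{1/2}.$$
The modified $g_n$ is smooth, and $\sum_ig_i^2+\omega W=S_1$ everywhere.

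Add contexts $i=1,\dots,n$ with outputs $(1/2+g_i/8,\ 0)$ and rewards $(1/2,0)$. Give each of them weight $64$, give each probe weight $\omega$, and normalize. Then $F$ is a positive multiple of $S_1$, and it vanishes at every local minimizer. The assumptions follow from smoothness, periodicity and nondegeneracy of the critical points. ∎

Multiplying all outputs and rewards by a small constant ensures $4KM\le\inf_t\nu_t$ and affects only the constants below. Once trapping is proved, Lemma 2 gives $\Pr(x_t\to0)>0$ from every initial point. On that event, both policies choose the suboptimal action of Lemma 9(3) with conditional probability tending to one in its context. The martingale law of large numbers then gives linear regret. It remains to prove trapping.

**The Boltzmann policy.** Let $c<a+b/2-1$, $n=1$ and $F_0(\xi)=1-\xi^2$. Use one probe, with outputs $(1/2+\xi,\ 1/2-\xi)$ and rewards $(0,1/4)$. We apply Lemma 7 with $u_t=x_t$ and $V(u)=|u|^\beta$. Outside the probe, every sample with a nonzero gradient has propensity at least $1/2$.

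If $|x_t|\le2\ell_t$, both probe propensities are bounded below. Hence $|G_t|\le C\nu_t$, and Eq. (5) holds.

Now let $x=x_t\in(2\ell_t,\epsilon L_t)$. The negative case is the same with the actions exchanged. The only sample with a large weighted gradient is action 2 in the probe. Its loss gradient is at most $-1/C$, so it moves $x$ away from zero. Thus $\Delta x_t\ge-C\eta_t\nu_t\ge-\ell_t$ for every sample, and $V_{t+1}(x_{t+1})=x_{t+1}^\beta$. By concavity,
$$\mathcal E:=x^\beta+\beta x^{\beta-1}\Delta x_t-(x+\Delta x_t)^\beta\ge0.$$
Since $\mathbb E_t\Delta x_t=O(\eta_tx)$,
$$\mathbb E_tV_{t+1}(x_{t+1})\le(1+C\eta_t)x^\beta-\mathbb E_t\mathcal E.\tag{8}$$
For $x\le\ell_t\log^2t$, this already gives Eq. (5).

For larger $x$, the softmax weight of action 2 is at most $\exp(-\log^2t/C)\le p_t$. Its propensity therefore lies in $[p_t,2p_t]$. Since $\eta_t\nu_t=o(h_t)$, we have $\Delta x_t\ge h_t/C$ with probability at least $p_t/C$. On that event, $\mathcal E\ge x^{\beta-2}h_t\min\{h_t,x\}/C$. Using $p_th_t=\Theta(\eta_t)$,
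$$\mathbb E_t\mathcal E\ge\frac{\eta_tx^\beta}{C}\min\Big\{\frac{h_t}{x^2},\frac1x\Big\}\ge\frac{\eta_tx^\beta}{C\epsilon^2},$$
with $C$ independent of $\epsilon$. For small $\epsilon$, the right side of Eq. (8) is at most $(1-1/t)x^\beta$. Lemma 7 proves trapping.

**The $\epsilon$-greedy policy.** Let $c<b-a/2$. Then $h_t=t^{b-a}$, and $\ell_t/h_t$ is a negative power of $t$.

Consider the surface $\xi_3=(\xi_1^2-\xi_2^2)/2$ in $\mathbb R^3$. Near $0$, let $u(\xi)$ be the signed distance to it, positive above. Let $y_1(\xi),y_2(\xi)$ be the first two coordinates of the nearest point on the surface. These functions are smooth, and
$$\|\nabla u\|=1,\qquad\langle\nabla u,\nabla y_i\rangle=0,\qquad y_i=\xi_i+O(\|\xi\|^2),\qquad\nabla^2u(0)=\operatorname{diag}(-1,1,0).$$

Take $F_0=1+y_1^2+y_2^2-u^2$, so that $\langle\nabla u,\nabla F\rangle=-\lambda u$ near $0$ for some $\lambda>0$. Use two probes, both with rewards $(1/4,1/2)$, and with outputs
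$$\text{I: }\big(\tfrac12+y_1-u^3,\ \tfrac12+y_1+u^3\big),\qquad\text{II: }\big(\tfrac12+y_2+u^3,\ \tfrac12+y_2-u^3\big).$$

Apply Lemma 6 with $\rho_t=\epsilon h_t$, and let $t<\sigma$. Every probe gradient satisfies $\langle\nabla u,\nabla l\rangle=O(u^2)$. All other nonzero sample gradients have weight at most $2$. Taylor's theorem and Lemma 1 give
$$|\Delta u_t|\le C(\ell_t+h_t^2),\qquad\mathbb E_t(\Delta u_t)^2\le C\eta_t(\ell_t^2+h_t^3).\tag{9}$$
Since $\|x_t\|\le Ct^{-\theta}$, they also give
$$\mathbb E_t\Delta u_t=\lambda\eta_tu_t+\tfrac12\eta_t^2\,\mathbb E_t[G_t^\top\nabla^2u(0)G_t]+o(\eta_th_t).$$

Greedy samples and injected noise contribute $O(\eta_t\ell_t^2)=o(\eta_th_t)$ to the middle term. If $u_t>0$, the non-greedy probe actions are action 1 in I and action 2 in II. The loss gradient of the former tends to a nonzero multiple of the first coordinate vector. That of the latter tends to zero. Hence the middle term is at most $-\eta_th_t/C$.

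If $u_t<0$, the dominant sample is action 1 in II, which points along the second coordinate. The middle term is then at least $\eta_th_t/C$.

Set $Y_t=|u_t|/(\epsilon h_t)$, so that $Y_{t_0}\le1/2$ for large $t_0$. Eq. (9) and $h_t/h_{t+1}\le1+1/t$ give the two size conditions of Lemma 4. If $Y_t>1/2$, one step cannot change the sign of $u_t$, so
$$\mathbb E_t\Delta Y_t\le C\eta_t-\frac{\eta_t}{C\epsilon}\le-\eta_t$$
for small $\epsilon$. Lemmas 4 and 6 prove trapping. ∎

## Appendix D. Detailed Proof of Theorem 3

The first step is to find a function that, at every point, either decreases along the unstable flow or is strictly concave in an available noise direction.

**Lemma 10.** *Let $v_1,\dots,v_j\in E$ be linearly independent, and suppose that no eigenvector of $A$ is orthogonal to all of them. Given $\beta\in(0,1)$ and $\Lambda_0>0$, there are $\mu>0$ and a norm $N$, smooth away from $0$, with the following property. For $V=N^\beta$ and every $u\ne0$, either*
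$$\langle\nabla V(u),Au\rangle\le-\Lambda_0V(u),\tag{10}$$
*or, for some $i$,*
$$v_i^\top\nabla^2V(u)v_i\le-\mu\|u\|^{\beta-2}.\tag{11}$$

*Proof.* Write $u=y+\sum_is_iv_i$, with $y$ orthogonal to every $v_i$. Along $\dot u=Au$ we have $\dot y=A_{11}y+A_{12}s$, where $A_{11}$ is symmetric. An eigenvector $w$ of $A_{11}$ with $w^\top A_{12}=0$ would satisfy $Aw\perp v_i$ for all $i$. It would then be an eigenvector of $A$ orthogonal to every $v_i$, so none exists.

By the Hautus test and the pole-placement theorem (Sontag 1998), this implies that $A_{11}+A_{12}J$ can be given any real spectrum by a suitable matrix $J$. Choose distinct eigenvalues below $-(1+\Lambda_0/\beta)$. Let $|y|$ be the Euclidean norm in a corresponding eigenbasis, and replace the coordinate $s$ by $s-Jy$. Moving along $v_i$ still changes only $s_i$, and now
$$\frac12\frac d{dt}|y|^2\le-(1+\Lambda_0/\beta)|y|^2+C|y|\,\|s\|.\tag{12}$$

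For $0<\omega\le\delta_1\le1$, define
$$N(u)=\sqrt{|y|^2+\omega^2\|u\|^2}+\delta_1\sum_i\sqrt{s_i^2+\omega^2\|u\|^2}.$$

First consider the cone $\max_i|s_i|\le\delta_1|y|$. There $N=(1+O(\delta_1))|y|$, and the second term of $N$ is $O(\delta_1)$-Lipschitz. Eq. (12) gives $\dot N/N\le-(1+\Lambda_0/\beta)+O(\delta_1)$, uniformly in $\omega\le\delta_1$. Fix $\delta_1$ small enough that Eq. (10) holds on this cone. If the $v_i$ span $E$, the cone contains no nonzero point.

Off the cone, we may take $\|u\|=1$ by homogeneity. Choose $i$ maximizing $|s_i|$, which is then bounded below. Along $v_i$, each square root other than the $i$th has the form $\sqrt{\text{const}^2+\omega^2\|u\|^2}$, whose first two derivatives are $O(\omega)$. The $i$th square root converges to $|s_i|$ with two derivatives. Thus, uniformly as $\omega\to0$,
$$|\partial_{v_i}N|\to\delta_1,\qquad\partial_{v_i}^2N\to0,$$
while $N$ stays bounded above and below. Since
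$$\partial_{v_i}^2V=\beta N^{\beta-2}\big(N\,\partial_{v_i}^2N-(1-\beta)(\partial_{v_i}N)^2\big),$$
Eq. (11) holds for small $\omega$. ∎

### Proof of Part 1

**Choice of directions.** Put $m_k(d)=\mathbb E[\|P\nabla l_{d,k}(0;r_{d,k})\|^2\mid d]$. When $m_k(d)>0$, the vector $P\nabla l_{d,k}(0;r)$ is a multiple of
$$\mathsf e_k(d)=\frac{P\nabla f_k(d;0)}{\|P\nabla f_k(d;0)\|}.$$
Let $\mathcal V$ be the union over $k$ of the supports of the laws of $\mathsf e_k(d)$ on $\{m_k>0\}$. Since the saddle is excited, no eigenvector of $A$ is orthogonal to $\mathcal V$. Choose a basis $v_1,\dots,v_j\in\mathcal V$ of its span, where $v_i$ comes from action $k(i)$. In the situation of Remark 2, one vector suffices.

Apply Lemma 10 with $\beta$ as in Lemma 7, and with $\Lambda_0$ such that $\Lambda_0\eta_t\ge2/t$. For $\iota>0$, define
$$S_i=\{d:\ m_{k(i)}(d)>0,\ \|\mathsf e_{k(i)}(d)-v_i\|\le\iota\},\qquad\Sigma_i=\mathbb E\big[\mathbf 1_{S_i}m_{k(i)}\mathsf e_{k(i)}\mathsf e_{k(i)}^\top\big].$$
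By the definition of the support, $\operatorname{tr}\Sigma_i>0$. For small $\iota$, Eq. (11) implies
$$\operatorname{tr}(\nabla^2V(u)\Sigma_i)\le-\tfrac\mu2\operatorname{tr}(\Sigma_i)\|u\|^{\beta-2}.$$
By homogeneity, we can then choose $\Lambda$ so large that Eq. (11) implies
$$\langle\nabla V(u),Au\rangle+\tfrac12\Lambda\|u\|^2\operatorname{tr}(\nabla^2V(u)\Sigma_i)\le-\Lambda_0V(u).\tag{13}$$

**The steering policy.** Call round $t$ *active* if $x_t$ is in the domain of $U$, $\ell_t\log^2t<\|u_t\|<\epsilon L_t$, and Eq. (10) fails at $u_t$. In an active round, take the least $i$ satisfying Eq. (11). On contexts in $S_i$, give action $k(i)$ probability
$$q_t=\frac{\eta_t}{\Lambda\|u_t\|^2},$$
clipped to $[p_t,1/K]$, and share the rest equally. In all other cases use the uniform distribution.

This policy is admissible. For small $\epsilon$ and large $t$ the clipping has no effect, because
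$$p_t\le\frac{\eta_t}{\Lambda\epsilon^2h_t}\le q_t\le\frac C{\log^4t}.$$

**Verification of Eq. (5).** Let $t<\sigma$ and $u=u_t$. If $\|u\|\le\ell_t\log^2t$, the policy is uniform and the second claim of Lemma 7 applies. Otherwise,
$$\eta_t\|G_t\|\le C(\eta_t\nu_t+\Lambda\|u\|^2)=o(\|u\|),\qquad\eta_t^2\,\mathbb E_t\|G_t\|^2=O(\eta_t\|u\|^2).$$
Using Eq. (4), $\|x_t\|\le Ct^{-\theta}$ and $\ell_t=o(\|u\|)$, we obtain, uniformly,
$$\mathbb E_t\Delta u_t=\eta_tAu+o(\eta_t\|u\|),$$
$$\mathbb E_t[\Delta u_t\Delta u_t^\top]=\mathbf 1_{\text{active}}\,\eta_t\Lambda\|u\|^2\Sigma_i+o(\eta_t\|u\|^2).$$

The third-order Taylor remainder of $V$ is $O(\|u\|^{\beta-3}\,\mathbb E_t\|\Delta u_t\|^3)=o(\eta_tV(u))$. Use Eq. (13) in active rounds and Eq. (10) in the others. Since $\|u_{t+1}\|\ge\ell_{t+1}$,
$$\mathbb E_tV_{t+1}(u_{t+1})=\mathbb E_tV(u_{t+1})\le(1-\Lambda_0\eta_t/2)V(u)\le(1-1/t)V_t(u).$$
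Lemma 7 completes the proof. ∎

### Proof of Part 2

Since $c>b-a/2$, we can choose $\iota>0$ such that $\rho_t=L_tt^\iota$ satisfies $\rho_t^2=o(\ell_t)$.

**Step 1: almost surely on $\{x_t\to0\}$, $\|x_t\|=O(\rho_t)$.** Split time into blocks $[t_j,t_{j+1})$ on which $\sum\eta_t\in[\tau,2\tau]$, where $\tau$ is a large constant. As $a<1$, we have $t_{j+1}/t_j\to1$.

Freedman's inequality (1975) states that a martingale with increments at most $h$ and total conditional variance at most $v$ ever rises by $y$ with probability at most $\exp(-y^2/(2v+2hy))$. On block $j$, both parameters are $O(h_{t_j})$ for each coordinate of $\sum\eta_t(G_t-\nabla F(x_t))$. By Borel–Cantelli, the partial sums over block $j$ are eventually at most $\rho_{t_j}$ in norm.

On $\{x_t\to0\}$, Gronwall's inequality then gives, for $t_j\le t\le t_{j+1}$,
$$x_t=\prod_{i=t_j}^{t-1}(I-\eta_iH)\,x_{t_j}+o(\|x_{t_j}\|)+O(\rho_{t_j}).\tag{14}$$
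For large $\tau$, the product over a block contracts $E^\perp$ and expands $E$, each by a factor of at least five. Put $X_j=\|x_{t_j}\|$. Bounding $Qx_{t_j}$ from the previous block and $Px_{t_j}$ from the next gives, for $j$ beyond some $j_0$,
$$X_j\le\tfrac14(X_{j-1}+X_{j+1})+C\rho_{t_j}.$$

For large $j_0$ and $C'$, the sequence $X_j'=X_j-C'\rho_{t_j}$ satisfies $X'_{j_0}\le0$, $X_j'\to0$, and $X_j'\le\frac14(X'_{j-1}+X'_{j+1})$ for $j>j_0$. It cannot have a positive maximum. Thus $X_j\le C'\rho_{t_j}$, and Eq. (14) extends the bound to all rounds.

**Step 2: this rate has probability zero.** Fix $R$, and let $\Omega_s=\{\|x_t\|\le R\rho_t\text{ for all }t\ge s\}$. These events increase with $s$, so it suffices to show that $\Pr(\Omega_s)\to0$.

Since the saddle is not excited, there is a unit vector $v$ with $Hv=-\lambda v$, $\lambda>0$, that is almost surely orthogonal to all sample gradients at $0$. For $y_t=\langle v,x_t\rangle$,
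$$y_{t+1}=(1+\lambda\eta_t)y_t-\eta_t\nu_t\langle v,w_t\rangle-\eta_t\varepsilon_t,\qquad\varepsilon_t=\langle v,\tilde g_t\rangle+\lambda y_t.$$
Near $0$, Assumption 2 gives $|\mathbb E_t\varepsilon_t|\le C\|x_t\|^2$ and $\operatorname{Var}_t\varepsilon_t\le C\|x_t\|^2/p_t$.

Put $\Pi_t=\prod_{i=s}^{t-1}(1+\lambda\eta_i)$. On $\Omega_s$ we have $y_t/\Pi_t\to0$, so $y_s=S+S'$, where
$$S=\sum_{t\ge s}\frac{\eta_t\nu_t\langle v,w_t\rangle}{\Pi_{t+1}},\qquad S'=\sum_{t\ge s}\frac{\eta_t\varepsilon_t\mathbf 1\{\|x_t\|\le R\rho_t\}}{\Pi_{t+1}}.$$

The moment bounds give $\mathbb E|S'|\le C(\rho_s^2+\rho_sL_s)=o(\ell_s)$. The sum $S$ is independent of $y_s$ and has variance $\Theta(\ell_s^2)$. Its summands are independent and uniformly $o(\ell_s)$, so it is asymptotically normal by Lindeberg's theorem. For every $\epsilon>0$,
$$\Pr(\Omega_s)\le\Pr(|S'|>\epsilon\ell_s)+\sup_y\Pr(|S-y|\le\epsilon\ell_s)\le C\epsilon+o(1).$$
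Letting $s\to\infty$ and then $\epsilon\to0$ finishes the proof. ∎

## Appendix E. Detailed Proof of Theorem 4

The hypotheses give $h_t=o(\ell_t)$, $\sum\eta_t\ell_t=\infty$ and $a<1$. Let $\mathcal R$ be the set of points satisfying condition 3 of Assumption 3. We first show that $\mathcal R$ is visited infinitely often.

Split time into blocks $[t_j,t_{j+1})$ with $\sum\eta_t\in[\tau,2\tau]$, where now $\tau$ is a small constant. Condition on $\mathcal F_{t_j}$, and write
$$x=x_{t_j},\quad x'=x_{t_{j+1}},\quad g=\nabla F(x),\quad H=\nabla^2F(x),\quad h=h_{t_j},\quad\ell=\ell_{t_j}.$$

**Step 1: descent.** Let $D$ be the maximum of $(\mathbb E\|x_t-x\|^2)^{1/2}$ over the block. Lemma 1 and smoothness give $D\le2\tau(\|g\|+CD)+C\sqrt h$. For small $\tau$, it follows that $D\le4\tau\|g\|+C\sqrt h$, and hence that $(\mathbb E\|\nabla F(x_t)\|^2)^{1/2}\ge\|g\|/2-C\sqrt h$. Summing the one-step descent inequality yields
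$$\mathbb EF(x')\le F(x)-\|g\|^2/C+Ch.\tag{15}$$

**Step 2: growth of the unstable part of the gradient.** Let $\Gamma(x)$ be the positive semidefinite part of $-\nabla^2F(x)-\frac\gamma2I$. It is bounded and Lipschitz, since projection onto a convex cone is nonexpansive. Define the bounded function $\Phi(x)=\|\Gamma(x)\nabla F(x)\|$.

Put $J_t=\prod_{i=t}^{t_{j+1}-1}(I-\eta_iH)$ and
$$Z=J_{t_j}g-\sum_{t=t_j}^{t_{j+1}-1}\eta_tJ_{t+1}H\big(G_t-\nabla F(x_t)\big).$$
Since $\nabla F(x_t)=g+H(x_t-x)+O(\|x_t-x\|^2)$, unrolling the recursion for $g+H(x_t-x)$ gives $\mathbb E\|\nabla F(x')-Z\|\le C(\|g\|^2+h)$. The same bound holds for $\mathbb E[\|x'-x\|\,\|\nabla F(x')\|]$. Therefore
$$\mathbb E\Phi(x')\ge\mathbb E\|\Gamma(x)Z\|-C(\|g\|^2+h).\tag{16}$$
The matrix $\Gamma(x)$ commutes with $H$, and $H\preceq-\frac\gamma2I$ on its range. By Jensen's inequality,
$$\mathbb E\|\Gamma(x)Z\|\ge\|J_{t_j}\Gamma(x)g\|\ge(1+\gamma\tau/2)\Phi(x).\tag{17}$$

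Suppose now that $\lambda_{\min}(H)\le-\gamma$, with unit eigenvector $v$. Then $\|\Gamma(x)Z\|\ge\frac\gamma2|\langle v,Z\rangle|$. We can write
$$\langle v,Z\rangle=y_0+\sum_t(\mathsf m_t+\mathsf n_t),$$
where the $\mathsf m_t$ are martingale differences coming from IPS. The terms $\mathsf n_t$ equal $\langle v,w_t\rangle$ times $\mathcal F_{t_j}$-measurable coefficients of order $\eta_t\nu_t$.

The functions $\psi_t(y)=\mathbb E|y+\sum_{i\ge t}\mathsf n_i|$ are even and convex. By independence of $w_t$ and Jensen's inequality,
$$\mathbb E_t\psi_{t+1}(y+\mathsf m_t+\mathsf n_t)=\mathbb E_t\psi_t(y+\mathsf m_t)\ge\psi_t(y).$$
Iterating gives $\mathbb E|\langle v,Z\rangle|\ge\psi_{t_j}(y_0)\ge\psi_{t_j}(0)$. The sum $\sum\mathsf n_t$ has second moment $\Theta(\ell^2)$ and fourth moment $O(\ell^4)$, so Hölder's inequality gives $\psi_{t_j}(0)\ge\ell/C$.

Taking a convex combination of this bound and Eq. (17), we obtain in all cases
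$$\mathbb E\|\Gamma(x)Z\|\ge\Phi(x)+C^{-1}\ell\,\mathbf 1\{\lambda_{\min}(H)\le-\gamma\}.\tag{18}$$

**Step 3: entry and capture.** Let $W=\Phi-C_1F$ with $C_1$ large. If $x\notin\mathcal R$ and $j$ is large, Eqs. (15), (16) and (18) give
$$\mathbb EW(x')-W(x)\ge\|g\|^2+C^{-1}\ell\,\mathbf 1\{\lambda_{\min}(H)\le-\gamma\}-Ch\ge\frac{\ell}{2C}.$$
The function $W$ is bounded, and $\sum_j\ell_{t_j}=\infty$. By optional stopping, the iterates almost surely enter $\mathcal R$ after any given round.

Suppose that they enter in round $s$, and translate the corresponding local minimizer to $0$. Apply Lemma 5 with $Q=I$, $\sigma=\infty$, $\alpha_0=\alpha/2$ and $D_t=\frac32\delta(s/t)^\theta$. Strong convexity gives its drift hypothesis. The iterates therefore converge to this minimizer with conditional probability tending to one, uniformly, as $s\to\infty$. Since the entry round can be taken arbitrarily late, convergence to a local minimizer has probability one. ∎
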